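# Generative Classification with Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative classifier fits one model to each class and labels a point by comparing two scores. Goldberg showed that, given unlabelled data as well, this method learns in polynomial time every concept class that is learnable with classification noise. Whether it learns every PAC learnable class was left undecided. We show that it does not, provided that noisy parity is hard at every constant noise rate. The counterexample is the class of differences of two linear subspaces, which a discriminative learner finds by Gaussian elimination. If noisy parity is hard at rate $1/\log^2 n$, then separately trained models cannot beat guessing by any constant margin. The separation also follows from the worst-case quantum hardness of lattice problems. Under the same assumptions we show that learning from positive and unlabelled examples is strictly weaker than PAC learning.

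**Contents.** 1 Introduction · 2 Notation and Definitions · 3 Joint Learners Succeed · 4 Separate Learners Fail · 5 Discussion · A Table of Notation

## 1 Introduction

In binary classification a point $x$ must be labelled on the basis of earlier examples. The generative solution fits a model $P_1$ to the positive examples and a model $P_0$ to the negative ones. It then applies Bayes' rule with class weights $w_1,w_0$:

$$\text{predict }1\iff w_1P_1(x)>w_0P_0(x).\tag{1}$$

Each model is trained without the examples of the other class. Goldberg [Gol01, Gol06] asked whether this can make a tractable problem intractable. He replaced the two sides of (1) by arbitrary score functions and studied two restrictions of PAC learning [Val84]. In the strict one, each learner sees only its own class. In the milder one, each learner may also draw unlabelled examples.

The milder model is powerful. One class and the unlabelled data determine the other class, so the learners never lack information. Goldberg proved that every concept class that is efficiently learnable with random classification noise is efficiently learnable in this model. So are parities, the standard example of a class that noise is believed to make hard. He described the model as almost equivalent to PAC learning. We address the remaining question of whether it is equivalent. The separations of Long and Servedio [LS06] and of Long, Servedio and Simon [LSS07] do not decide this, since they concern specially chosen families of distributions and learners without unlabelled data.

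We show that the answer is no. Let an example have two halves, let $H'$ and $H''$ be hidden hyperplanes over a large finite field, and put

$$c(x',x'')=1\iff x'\in H'\ \text{ and }\ x''\notin H''.\tag{2}$$

With both classes in hand this is easy. The positive examples span $H'$. One then selects the negative examples whose first half lies in $H'$, and their second halves span $H''$. The positive learner can take the first step but has no negative examples for the second. The negative learner has the examples for the second step but cannot select them. For either learner, the unlabelled data is no substitute, because the missing hyperplane appears there only through noisy equations.

It is not enough to prove that each learner is ignorant. The prediction depends on both samples, and together they reveal the concept, so the usual hybrid argument does not apply. We write the comparison of scores as an average of products and use the Cauchy–Schwarz inequality to exchange the positive learner for a second copy of the negative learner. The resulting experiment can be simulated from noisy equations. The argument still works if the learners share almost linearly many labelled examples, or exchange logarithmically many bits about the test point.

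A simpler form of the proof settles a related question. Denis [Den98] introduced PAC learning from positive and unlabelled examples. Denis, Gilleron and Letouzey [DGL05] left open whether it is weaker than PAC learning, with complements of lattices as a candidate for separating the two. We confirm that candidate.

All the lower bounds are conditional on standard hardness assumptions. Some assumption is unavoidable, since they are false if $\mathrm P=\mathrm{NP}$.

## 2 Notation and Definitions

**Basics.** Logarithms are to base 2. The letter $p$ denotes a prime, $q=p^k$, and $\mathbb F_q$ is the field with $q$ elements. Fixing a basis identifies $\mathbb F_q^j$ with $\mathbb F_p^{jk}$, and makes every $\mathbb F_q$-subspace an $\mathbb F_p$-subspace. For distributions $P$ and $Q$, we write $P\times Q$ for the product and $\gamma P+(1-\gamma)Q$ for the mixture. Our reductions draw uniform field elements, uniform invertible matrices, and coins with efficiently computable biases. Fair bits simulate these with exponentially small error, which we ignore.

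**Learning.** A concept is a subset $c$ of the domain, identified with its indicator function. Examples come from an arbitrary distribution $D$ with $0<D(c)<1$. Conditioning $D$ on $c$ and on its complement gives $D_1$ and $D_0$. The *error* of a learner is the probability that it mislabels an independent test point $x\sim D$, taken over $x$, the training data and the learner's coins.

A learner *learns* a class if, given $\varepsilon$, its error is at most $\varepsilon$ for every concept in the class and every $D$. For polynomial-time learning this is equivalent to the usual $(\varepsilon,\delta)$ definition, by Markov's inequality.

**Definition 1 (Differences of Subspaces).** $\mathcal C_{p,d}$ is the class of sets $V\setminus W$, where $V$ and $W$ are linear subspaces of $\mathbb F_p^d$ and $d\ge2$.

For $p=2$, such a concept says that all parity checks in one list hold and at least one in a second list fails. Learners are told $p$ and $d$.

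**Definition 2 (Learners).** A *joint learner* is an ordinary algorithm that receives labelled examples. A *separate learner* consists of two algorithms. The positive one receives $S\sim D_1^m$ and the negative one receives $T\sim D_0^m$. Both receive the test point $x$ and the same common data $Z$, consisting of

- $m$ unlabelled examples from $D$,
- $\lfloor d/\log^2d\rfloor$ labelled examples from $D$,
- the first $m$ bits of $D(c)$, and a string of random bits.

All samples are independent. The prediction is made in one of two ways.

1. *Comparison.* The algorithms output rational scores $f(S,Z,x)$ and $g(T,Z,x)$, and the prediction is 1 if and only if $f>g$.
2. *Conversation.* The algorithms take turns sending one bit each, for a fixed number of turns, and the last bit is the prediction.

A learner is *efficient* if its sample size and running time are polynomial in $N:=(d\log p)/\varepsilon$, and any conversation has $O(\log N)$ bits.

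We enforce the time bound on all inputs, legitimate or not. Passing $x$ to the algorithms merges training and evaluation into one computation.

Goldberg's milder model is a special case of comparison. There the two algorithms are identical, use disjoint parts of the unlabelled sample and the random bits, and ignore the rest of $Z$. His strict model ignores the unlabelled sample as well. Breaking ties by a coin, or in favour of either label, can be built into the scores. Leaving ties unlabelled only increases the error.

**Noisy Equations.** Let $s\in\mathbb F_q^n$ and let $\chi$ be a distribution on $\mathbb F_q$. Then $A_{s,\chi}$ is the law of $(a,\langle a,s\rangle+e)$, where $a\in\mathbb F_q^n$ is uniform and $e\sim\chi$ is independent of $a$. We call $n$ the dimension. Let $U$ be uniform on $\mathbb F_q^{n+1}$ and put

$$H_s:=\{(a,b):b=\langle a,s\rangle\}.$$

Let $I_s$ be uniform on $H_s$ and $O_s$ be uniform on its complement. The total variation distance between $O_s$ and $U$ is $1/q$. For a parameter $\gamma\in(0,1)$, define

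$$L_s:=\gamma I_s+(1-\gamma)U.$$

**Definition 3 (Tests).** A *test* is a randomised algorithm that draws samples from an oracle and outputs a number in $[-1,1]$. In the *planted* case the oracle is $A_{s,\chi}$ for a uniformly chosen $s$. In the *null* case it is $U$. The *advantage* of the test against $\chi$ is the absolute difference between its expected outputs in the two cases. Advantage against $L$ is defined in the same way, with $L_s$ as the planted oracle.

*Noisy parity at rate $\tau$* is the case $q=2$, $\chi(1)=\tau$. We call it *hard* if no polynomial-time algorithm recovers every $s$ with probability at least $2/3$ for all large $n$. Hardness at every constant rate in $(0,1/2)$ is a standard assumption [BFKL93, BKW03]. Hardness is commonly assumed even at rates near $n^{-1/2}$ [Ale03], which implies hardness at all the rates used here.

We use two results of Regev [Reg09]. The first combines his Lemmas 4.1 and 4.2, and the second is his Theorem 1.1.

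**Theorem 4.** *Let $p=p(n)$ be a prime bounded by a polynomial in $n$, and let $\chi$ be a distribution on $\mathbb F_p$.*

1. *If a polynomial-time test has inverse-polynomial advantage against $\chi$ for all large $n$, then a polynomial-time algorithm recovers every $s$ from $A_{s,\chi}$ with probability exponentially close to 1.*
2. *Let $0<\alpha<1$ and $\alpha p>2\sqrt n$. Let $\chi$ be the law of a centred normal variable of variance $(\alpha p)^2/(2\pi)$, rounded to the nearest integer and reduced modulo $p$. If $s$ can be recovered as in part 1, then a polynomial-time quantum algorithm approximates the shortest vector problem GapSVP within $\tilde O(n/\alpha)$ on every $n$-dimensional lattice.*

## 3 Joint Learners Succeed

The easy half of the separation is an instance of the algorithm for nested differences due to Helmbold, Sloan and Warmuth [HSW90]. We include the proof because it shows where the two classes have to meet.

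**Theorem 5.** *There is a polynomial-time joint learner for $\mathcal C_{p,d}$ whose error with $2m$ examples is at most $2d/(m+1)$.*

*Proof.* Let the target be $V\setminus W$. Let $\hat V$ be the span of the positive examples among the first $m$. Let $\hat W$ be the span of those negative examples among the last $m$ that lie in $\hat V$. Predict with $\hat V\setminus\hat W$.

We have $\hat V\subseteq V$, and every negative point of $V$ lies in $W$. Hence $\hat W\subseteq W$, and $\hat W$ contains no positive point. A mistake is therefore either a positive point outside $\hat V$ or a negative point in $\hat V\setminus\hat W$.

In any list of vectors, at most $d$ lie outside the span of the others. The test point is exchangeable with the first $m$ examples, so the first kind of mistake has probability at most $d/(m+1)$. Conditioned on $\hat V$, it is exchangeable with the last $m$ examples, which gives the same bound for the second kind. ∎

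Separate learners also succeed with few examples if time is unlimited. This is a standard observation about positive and unlabelled data. For a finite class $\mathcal C$, let $h$ be a concept that contains $S$ and, subject to this, contains the fewest unlabelled examples. Take $m=O(\varepsilon^{-2}\log(|\mathcal C|/\varepsilon))$. With probability $1-\varepsilon$, the frequency of every concept in each of the two samples is within $\varepsilon$ of its expectation. Then $D(c\setminus h)\le\varepsilon$ and $D(h)\le D(c)+2\varepsilon$, so $D(h\setminus c)\le3\varepsilon$. The scores $f=h(x)$ and $g=0$ have error at most $5\varepsilon$.

Now $\log|\mathcal C_{p,d}|\le2d^2\log p$, and finding $h$ is an NP optimisation problem. So $\mathcal C_{p,d}$ has an efficient separate learner if $\mathrm P=\mathrm{NP}$, and any obstacle must be computational.

## 4 Separate Learners Fail

We now state the main result.

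**Theorem 6.**

1. *If noisy parity is hard at every constant rate in $(0,1/2)$, then no efficient separate learner learns the classes $\mathcal C_{2,d}$.*
2. *If noisy parity is hard at rate $1/\log^2n$, then for no constant $\eta\in(0,1/2)$ does an efficient separate learner have error at most $1/2-\eta$ for all $d$, all $c\in\mathcal C_{2,d}$ and all $D$.*
3. *If no polynomial-time quantum algorithm approximates GapSVP within any polynomial factor, then no efficient separate learner learns the classes $\mathcal C_{p,d}$, where $p$ is part of the input.*

There are four lemmas. The first two put the noisy equations into a convenient form, the third does the same for the learner, and the fourth connects them.

We need a field with many more elements than the learner has examples. Points outside a hidden hyperplane can then be imitated by uniform points. Sources like $L_s$ have been used in cryptography [DKL09, IPS09], and mixtures of subspaces were related to noisy parity in [CDV21]. We obtain $L_s$ by two familiar operations, passing to an extension field and rescaling each equation at random.

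**Lemma 7.** *Let $\chi$ be a distribution on $\mathbb F_p$ with $\chi(0)$ efficiently computable, let $q=p^k$, and let $0<\gamma\le\chi(0)^k-1/q$. Every test against $L$ over $\mathbb F_q$ gives a test against $\chi$ with the same dimension, the same advantage, and polynomial overhead.*

*Proof.* Let $\omega_1,\dots,\omega_k$ be a basis of $\mathbb F_q$ over $\mathbb F_p$. Choose a uniform $r\in\mathbb F_q^n$ once. To produce a sample, draw $(a_1,b_1),\dots,(a_k,b_k)$ from the given oracle, draw a fresh uniform $\lambda\in\mathbb F_q\setminus\{0\}$, and set

$$a:=\lambda\sum_i\omega_ia_i,\qquad b:=\lambda\sum_i\omega_ib_i+\langle a,r\rangle.$$

In the null case $(a,b)$ is uniform for every $\lambda$ and $r$.

In the planted case, with secret $s$ and errors $e_i$, we have

$$b=\langle a,s+r\rangle+\lambda e,\qquad e:=\sum_i\omega_ie_i.$$

The new secret $s+r$ is uniform. The vector $a$ is uniform given $\lambda$ and $e$, so it is independent of $\lambda e$. The error $\lambda e$ is zero with probability $\theta:=\chi(0)^k$ and is otherwise uniform on the non-zero elements. Hence $(a,b)$ has law

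$$\theta I_{s+r}+(1-\theta)O_{s+r}=\gamma'I_{s+r}+(1-\gamma')U,\qquad\gamma':=\frac{q\theta-1}{q-1}\ge\theta-\frac1q\ge\gamma.$$

Keep the sample with probability $\gamma/\gamma'$ and otherwise replace it by a uniform one. This gives $L_{s+r}$ in the planted case and $U$ in the null case. ∎

The test point and the labelled examples will require some equations without noise. A *hinted test* works in dimension $2n$ and receives $n$ independent *hints* in addition to its oracle. In the planted case the hints come from $I_s$ and the oracle is $L_s$. In the null case both are $U$. The following change of basis is of the kind used for errorless equations in [BLP+13].

**Lemma 8.** *A hinted test with advantage $\delta$ gives a test against $L$ in dimension $n$ with advantage at least $\delta-4q^{-n}$ and polynomial overhead.*

*Proof.* Choose a uniform invertible $2n\times2n$ matrix $M$ and a uniform $r\in\mathbb F_q^n$. The $i$th hint is row $n+i$ of $M$, paired with $r_i$. For each oracle sample $(a,b)$, draw a fresh uniform $a'\in\mathbb F_q^n$ and return

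$$\big(M^{\top}(a,a'),\ b+\langle a',r\rangle\big).$$

This map sends $U$ to $U$. It sends $I_{s_0}$ to $I_s$, where $s:=M^{-1}(s_0,r)$.

If $s_0$ is uniform, then $s$ is uniform and independent of $M$, and all hints lie in $H_s$. In the null case the $r_i$ are uniform and independent of $M$ and of the returned samples. So in both cases the simulation is exact, except that the coefficient vectors of the hints are conditioned to be linearly independent. Since $n$ uniform vectors in $\mathbb F_q^{2n}$ are dependent with probability at most $q^{-n}$, each expected output changes by at most $2q^{-n}$. ∎

**Lemma 9.** *For every efficient separate learner there are a polynomially bounded number $B$, an efficiently sampled random variable $\rho$, and polynomial-time functions $\varphi,\psi$ with values in $\{-1,0,1\}$, such that on all inputs*

$$\text{prediction}=B\cdot\mathbb E_\rho\big[\varphi(S,Z,x,\rho)\,\psi(T,Z,x,\rho)\big].\tag{3}$$

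*Proof.* Consider first a comparison. If all numerators and denominators have absolute value below $2^j$, then $y\mapsto\lfloor2^{2j}y\rfloor+2^{3j}$ is strictly increasing on the possible scores. We may therefore take $f$ and $g$ to be non-negative integers with $B$ bits $f_1\cdots f_B$ and $g_1\cdots g_B$, most significant first. Let $\rho=(i,w)$ be uniform on $\{1,\dots,B\}\times\{0,1\}^B$, and set

$$\varphi:=f_i\,(-1)^{\sum_{l<i}w_lf_l},\qquad\psi:=(1-g_i)\,(-1)^{\sum_{l<i}w_lg_l}.$$

The average of $\varphi\psi$ over $w$ is 1 if $f$ and $g$ first differ at position $i$ and $f_i=1$. Otherwise it is 0. Summing over $i$ gives (3).

For a conversation of $j$ bits, let $B=2^j$ and let $\rho$ be a uniform transcript. Let $\varphi$ indicate that $\rho$ ends in 1 and that each bit of the positive algorithm is the one it would send after the preceding bits. Let $\psi$ indicate the same consistency for the negative algorithm. Exactly one transcript is consistent with both algorithms, which gives (3). ∎

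The next lemma is the main step. Its duplication of one party by Cauchy–Schwarz is borrowed from discrepancy bounds in communication complexity [BNS92]. Here the duplication serves to make the experiment efficiently simulable.

**Lemma 10.** *Let $q=p^k$, $d=(4n+2)k$ and $\gamma\in(0,1)$, with $d/\log^2d\le n-1$. Suppose a separate learner with sample size $m$ satisfies (3) and has error at most $\varepsilon$ for every $c\in\mathcal C_{p,d}$ and every $D$. Then there are four hinted tests, each evaluating $\varphi$ and $\psi$ at most four times with polynomial overhead, whose largest advantage $\delta$ satisfies*

$$\varepsilon\ \ge\ \frac{\gamma^2}{1+\gamma}\left(1-7B\sqrt\delta-\frac{4(3m+n)}q\right).\tag{4}$$

*Proof.* Let $Y:=\mathbb F_q^{2n+1}$ and identify the domain with $Y\times Y$. Put $\beta:=\gamma/(1+\gamma)$. Choose $s,t\in\mathbb F_q^{2n}$ uniformly and independently, and let

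$$c:=(H_s\times Y)\setminus(Y\times H_t),\qquad D:=\big(\gamma I_s+(1-\gamma)O_s\big)\times\big(\beta I_t+(1-\beta)O_t\big).$$

This is the concept in (2). The distribution is a mixture of four cells.

| Cell | Label | Weight |
|---|---|---|
| $I_s\times O_t$ | 1 | $\gamma(1-\beta)=\beta$ |
| $I_s\times I_t$ | 0 | $\gamma\beta$ |
| $O_s\times I_t$ | 0 | $(1-\gamma)\beta$ |
| $O_s\times O_t$ | 0 | $(1-\gamma)(1-\beta)$ |

In particular, $D(c)=\beta$ does not depend on $s$ or $t$. Since $\beta/(1-\beta)=\gamma$,

$$D_1=I_s\times O_t,\qquad D_0=\gamma\big[(\gamma I_s+(1-\gamma)O_s)\times I_t\big]+(1-\gamma)\big[O_s\times O_t\big].$$

Let $P_+$ and $P_-$ be the probabilities of predicting 1 when the test point comes from the first cell and from the second cell, averaged over $s$ and $t$. Counting only the mistakes on these two cells gives

$$\varepsilon\ge\beta(1-P_+)+\gamma\beta P_-\ge\gamma\beta\,\big(1-(P_+-P_-)\big).\tag{5}$$

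It remains to bound $P_+-P_-$.

*The idealised experiment.* Replace every draw from $O_s$ or $O_t$ by a draw from $U$. A labelled example keeps the label of the cell chosen for it. There are at most $3m+n$ examples, including the test point, and each has two halves. So $P_+$ and $P_-$ each change by at most $2(3m+n)/q$. The examples now have the following laws.

| Example | Law |
|---|---|
| member of $S$ | $I_s\times U$ |
| member of $T$ | $\gamma[L_s\times I_t]+(1-\gamma)[U\times U]$ |
| unlabelled | $L_s\times\big((1-\beta)L_t+\beta U\big)$ |
| test point, case $+$ | $I_s\times U$ |
| test point, case $-$ | $I_s\times I_t$ |

The third row uses $(1-\beta)\gamma=\beta$. For $\sigma\in\{+,-\}$, write $\mathbb E_\sigma$ for expectation in this experiment, including over $\rho$. We suppress the arguments $Z,x,\rho$ of $\varphi$ and $\psi$. By (3),

$$P_+-P_-\le B\Big(\mathbb E_+[\varphi(S)\psi(T)]-\mathbb E_-[\varphi(S)\psi(T)]\Big)+\frac{4(3m+n)}q.\tag{6}$$

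*Removing $s$ from the negative sample.* Draw a further sample $T^\circ\sim(U\times L_t)^m$. Put $R:=(s,t,Z,x,\rho)$ and

$$G(R):=\mathbb E\big[\psi(T)-\psi(T^\circ)\mid R\big].$$

Given $R$, the samples $S$, $T$ and $T^\circ$ are independent. Let $(T_1,T_1^\circ)$ and $(T_2,T_2^\circ)$ be copies of $(T,T^\circ)$ that are independent given $R$. Then

$$\Big(\mathbb E_\sigma\big[\varphi(S)(\psi(T)-\psi(T^\circ))\big]\Big)^2=\Big(\mathbb E_\sigma\big[\mathbb E[\varphi(S)\mid R]\,G(R)\big]\Big)^2\le\mathbb E_\sigma\big[G(R)^2\big],\tag{7}$$

$$\mathbb E_\sigma\big[G(R)^2\big]=\mathbb E_\sigma\Big[\big(\psi(T_1)-\psi(T_1^\circ)\big)\big(\psi(T_2)-\psi(T_2^\circ)\big)\Big].\tag{8}$$

Both equalities use conditional independence. The inequality uses Cauchy–Schwarz and $|\varphi|\le1$.

The right side of (8) no longer involves $S$. For each $\sigma$ we define a hinted test whose unknown secret is $s$.

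1. Choose $t$ uniformly.
2. Generate $Z,x,\rho,T_1,T_1^\circ,T_2,T_2^\circ$ as above. Use the oracle for each draw from $L_s$, and a fresh hint for each direct draw from $I_s$.
3. Output one quarter of the product in (8).

Direct draws from $I_s$ occur only in the labelled examples and the test point, so $n$ hints suffice. In the planted case the expected output is $\mathbb E_\sigma[G(R)^2]/4$.

In the null case, a member of $T_1$ or $T_2$ has law

$$\gamma[U\times I_t]+(1-\gamma)[U\times U]=U\times L_t.$$

Given $(t,Z,x,\rho)$, the four samples are then independent and identically distributed, so the expected output is zero. Hence $\mathbb E_\sigma[G(R)^2]\le4\delta$, and (7) gives

$$\big|\mathbb E_\sigma[\varphi(S)\psi(T)]-\mathbb E_\sigma[\varphi(S)\psi(T^\circ)]\big|\le2\sqrt\delta\qquad\text{for }\sigma\in\{+,-\}.\tag{9}$$

*Removing $t$.* Unlike $T$, the sample $T^\circ$ depends on $t$ only through draws from $L_t$. For each $\sigma$ we define a hinted test whose unknown secret is $t$.

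1. Choose $s$ uniformly.
2. Generate $S,T^\circ,Z,x,\rho$. Use the oracle for each draw from $L_t$, and a fresh hint for each direct draw from $I_t$.
3. Output $\varphi(S)\psi(T^\circ)$.

Again only the labelled examples and the test point use hints. In the planted case the expected output is $\mathbb E_\sigma[\varphi(S)\psi(T^\circ)]$. In the null case the test point is a fresh draw from $I_s\times U$ for either $\sigma$, so the two tests have the same expected output. Therefore

$$\big|\mathbb E_+[\varphi(S)\psi(T^\circ)]-\mathbb E_-[\varphi(S)\psi(T^\circ)]\big|\le2\delta.\tag{10}$$

By (9) and (10), the difference of expectations in (6) is at most $4\sqrt\delta+2\delta$. This is at most $7\sqrt\delta$ because $\delta\le2$. Substituting (6) into (5) gives (4). ∎

*Proof of Theorem 6.* In each part, suppose that the learner exists. There is an integer $\kappa\ge1$, depending only on the learner, such that $m,B\le n^\kappa$ whenever $n\ge2$, $d\log p\le n^2$ and $\varepsilon\ge1/(2n^2)$.

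We will choose $q=p^k$ with $n^{\kappa+1}\le q\le2n^{\kappa+1}$, and put $d=(4n+2)k$. Then $d\log p=O(n\log n)$. So for large $n$ we have both $d\log p\le n^2$ and $d/\log^2d\le n-1$, and Lemma 10 gives

$$7n^\kappa\sqrt\delta\ \ge\ 1-\frac{(1+\gamma)\,\varepsilon}{\gamma^2}-\frac{16}n.\tag{11}$$

We will also choose $\gamma$, $\varepsilon$ and $\chi$ so that, for large $n$,

- **(a)** the right side of (11) is at least a positive constant;
- **(b)** $\gamma\le\chi(0)^k-1/q$.

By (a), $\delta\ge\delta_0$ for a known inverse polynomial $\delta_0$. Which of the four tests attains $\delta$ may depend on $n$. However, we can sample both the planted and the null case by choosing the secret ourselves. So in polynomial time we can estimate all four signed advantages within $\delta_0/4$, with exponentially small failure probability. Running the apparently best test, with its sign corrected, gives a single hinted test with advantage at least $\delta_0/3$ for large $n$.

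By Lemma 8, condition (b) and Lemma 7, some polynomial-time test then has inverse-polynomial advantage against $\chi$. By Theorem 4(1), $s$ can be recovered from $A_{s,\chi}$ in polynomial time. We now choose the parameters so that this contradicts each assumption.

*Part 1.* Take $p=2$, $k=\lceil(\kappa+1)\log n\rceil$, $\gamma=1/n$ and $\varepsilon=1/(2n^2)$. The right side of (11) tends to $1/2$, so (a) holds. Take the constant noise rate $\tau=1/(4\kappa+8)$. Since $1-\tau\ge2^{-2\tau}$ and $k\le(\kappa+2)\log n$, we have $(1-\tau)^k\ge n^{-1/2}$, which gives (b). So noisy parity is not hard at rate $\tau$.

*Part 2.* Take $p$ and $k$ as in part 1, and $\varepsilon=1/2-\eta$. Since $\gamma^2/(1+\gamma)\to1/2$ as $\gamma\to1$, there is a rational constant $\gamma<1$ with $\gamma^2/(1+\gamma)>\varepsilon$. This gives (a). For $\tau=1/\log^2n$ we have $(1-\tau)^k\ge1-k\tau\to1$, which gives (b). So noisy parity is not hard at rate $1/\log^2n$.

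*Part 3.* Take $k=1$, let $p$ be the least prime that is at least $n^{\kappa+1}$, and take $\gamma$ and $\varepsilon$ as in part 1, so that (a) holds. Let $\chi$ be the distribution in Theorem 4(2) with $\alpha p=3\sqrt n$. Its underlying normal density is $e^{-\pi y^2/(9n)}/(3\sqrt n)$, which exceeds $1/(4\sqrt n)$ on $[-1/2,1/2]$. Hence $\chi(0)\ge1/(4\sqrt n)$, which gives (b). By Theorem 4(2), a polynomial-time quantum algorithm approximates GapSVP within $\tilde O(n^{\kappa+3/2})$. ∎

The factor $\gamma^2/(1+\gamma)$ in (4) is exact for the distribution used. The positive learner can find $H_s$, and predicting 1 on $H_s\times Y$ errs precisely on the second cell.

The same lemmas apply to learning from one class. A *positive-unlabelled learner* is a single algorithm that predicts from $(S,Z,x)$. This includes the learners of [Den98, DGL05], which have no labelled examples in $Z$.

**Theorem 11.** *All three parts of Theorem 6 hold for efficient positive-unlabelled learners and the smaller class of complements $\mathbb F_p^d\setminus W$ of subspaces.*

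*Proof.* Use the domain $Y=\mathbb F_q^{2n+1}$, so that $d=(2n+1)k$. For uniform $t$ and $\gamma\le1/2$, let $c=Y\setminus H_t$ and $D=\gamma I_t+(1-\gamma)O_t$. Let $P_+$ and $P_-$ be the probabilities of predicting 1 on a test point from $O_t$ and from $I_t$. Then $\varepsilon\ge\gamma(1-P_++P_-)$.

Replacing every draw from $O_t$ by a draw from $U$ changes $P_+$ and $P_-$ by at most $(2m+n)/q$ each. The positive examples are now uniform, and the unlabelled ones come from $L_t$. So each of the two experiments is a hinted test that outputs the prediction, and the two agree in the null case. If $\delta$ is the larger of their advantages, then

$$\varepsilon\ge\gamma\left(1-2\delta-\frac{2(2m+n)}q\right).$$

Choose the parameters as in the proof of Theorem 6, except that $\gamma=1/2$ in part 2. In each part $\delta$ is at least a positive constant for large $n$, and (b) holds. The same contradictions follow. ∎

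For a subspace $W\subseteq\mathbb F_2^d$, the set $\{z\in\mathbb Z^d:z\bmod2\in W\}$ is an integer lattice that agrees with $W$ on $\{0,1\}^d$. Integer lattices, and hence their complements, are efficiently PAC learnable [HSW92]. Under the assumption of part 1, Theorem 11 shows that the complements are not efficiently learnable from positive and unlabelled examples.

Hardness for each learner alone would not have implied Theorem 6. Take two disjoint copies of the domain, with a subspace as the concept on the first and the complement of a subspace on the second. By Theorem 11, neither class suffices to learn this, even with unlabelled data. Yet a separate learner succeeds. On the first copy, let $g=1$, and let $f$ be 2 on the span of the positive examples and 0 elsewhere. On the second copy, exchange the roles.

## 5 Discussion

**Summary.** Suppose that noisy parity is hard at every constant rate. Theorems 5 and 6 then show that learning by separately trained scores is strictly weaker than polynomial-time PAC learning, even with unlabelled data. Complements of subspaces do have an efficient separate learner, since the negative algorithm can take the span of its sample. So Theorem 11 gives a second strict gap, and the polynomial-time learnable classes satisfy

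$$\text{positive-unlabelled}\ \subsetneq\ \text{separate}\ \subsetneq\ \text{PAC}.$$

Neither gap is caused by a shortage of examples.

**Consequences.** The lower bound does not depend on the form of the two models or on their training objective. It allows any efficient shared pretraining on unlabelled data, since both algorithms can compute the same function of $Z$. It also lets each model be calibrated on $d/\log^2d$ labelled examples, although $O(d)$ such examples would give any fixed accuracy by themselves.

The result does not apply to generative models whose parameters are fitted to both classes together, which are joint learners in our sense. Indeed, one message carrying a basis of $\hat V$ lets the negative algorithm finish the task.

**Open Questions.**

1. In Theorem 6(1) the noise rate depends on the exponent of the learner's running time. Does hardness at one fixed rate suffice? Does the existence of one-way functions?
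2. For $\mathcal C_{2,d}$ at constant accuracy, efficient learners need more than $O(\log d)$ bits of conversation under the assumption of Theorem 6(2), and $O(d^2)$ bits suffice. How many are needed? Our reduction loses a factor exponential in this number.
3. Is there a characterisation of the classes with efficient separate learners? In the example at the end of Section 4, each point is decided by one of the two learners on its own. We do not know whether every efficient separate learner can be brought into such a form.

## A Table of Notation

| Symbol | Description |
|---|---|
| $p,\ q=p^k$ | A prime and the size of the field used in the reduction |
| $d,\ n$ | Dimensions of the learning problem and of the noisy equations |
| $\mathcal C_{p,d}$ | Differences of two subspaces of $\mathbb F_p^d$ |
| $D,\ D_1,\ D_0$ | The input distribution and its two class conditionals |
| $S,\ T,\ Z$ | The positive sample, the negative sample and the common data |
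| $m,\ \varepsilon$ | Sample size and error |
| $f,\ g$ | The positive and negative scores |
| $\varphi,\ \psi,\ B$ | The two factors and the weight in (3) |
| $H_s$ | The hyperplane $b=\langle a,s\rangle$ |
| $I_s,\ O_s,\ U$ | Uniform distributions on $H_s$, off $H_s$, and on the whole space |
| $L_s$ | The mixture $\gamma I_s+(1-\gamma)U$ |
| $A_{s,\chi}$ | Random equations with secret $s$ and noise $\chi$ |
| $\tau,\ \delta$ | A parity noise rate and the advantage of a test |
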